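\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Avoiding strict saddle points with all but countably many step-sizes, in finite and infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the initial points and step-sizes for which gradient descent converges to a strict saddle point. If the Hessian is locally Lipschitz, these pairs lie in countably many Lipschitz hypersurfaces, with no upper bound on the step-size and no non-degeneracy assumption. This holds in $\R^d$, and in any separable Hilbert space provided that the saddle has a spectral gap or the trajectory has finite length. Consequently, a Gaussian initialization almost surely avoids such convergence for all but countably many step-sizes, and in $\R^d$ the attracting set has Hausdorff dimension at most $d-1$ for almost every step-size. In $\R^d$ the countability statement needs only a $C^2$ objective, and it is optimal. We also identify the Hessian spectra for which avoidance can fail for $C^2$ objectives in infinite dimensions, even with small step-sizes.
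\end{abstract}

\section{Introduction}

Non-convex models are usually trained by gradient descent from a random starting point, often with a large step-size. Since the method can converge to any critical point, one would like to know that the limit is not a saddle. For \textit{strict} saddles, where the Hessian has a negative direction, this can be enforced by adding noise \cite{pemantle,ge}. It also holds without noise. In \cite{lee2016,panageas,lee2019}, it was shown that if $f\in C^2(\R^d)$ has an $L$-Lipschitz gradient and the step-size satisfies $\alpha<1/L$, then the initial points attracted to strict saddles form a null set.

For larger step-sizes the iterative map can degenerate and collapse an open set onto a stable manifold. Schaeffer and McCalla \cite[Theorem 3.2]{SM} proved avoidance for $\alpha<2/L$ under the assumption that
$$\left\{x \ \big|\ \alpha^{-1}\in\sigma(\nabla^2f(x))\right\}$$
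is a null set containing no saddles. Mu\c{s}at and Boumal \cite{MB1} removed both the bound $2/L$ and the condition on the saddles, and deduced avoidance for almost every $\alpha>0$. They treated step-size schedules in \cite{MB2}. For definable (e.g.\ semi-algebraic) objectives, Bolte, Le, and Pauwels \cite{BLP} showed that, apart from finitely many step-sizes, the attracting set lies in countably many submanifolds of dimension at most $d-1$.

All of these results are finite-dimensional. In infinite dimensions, stable sets are known to be small under a spectral splitting when the derivative of the map has dense range everywhere \cite{henry,smania}. Neither property is automatic for gradient descent.

\textbf{Contributions of this work.}
We treat the initial point and the step-size as a single variable. The main result, Theorem~\ref{main}, shows that when the Hessian is locally Lipschitz, the pairs attracted to strict saddles lie in countably many Lipschitz hypersurfaces. Lipschitz continuity cannot be weakened to H\"older continuity in this statement. We improve on the results above in three ways.
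\begin{itemize}
\item \textit{The step-sizes.} For every $f\in C^2(\R^d)$, the exceptional step-sizes form a countable set, rather than a null set as in \cite{MB1}. This needs only an additional counting argument. It is optimal, since every countable subset of $(1/L,\infty)$ occurs.
\item \textit{The attracting set.} With a locally Lipschitz Hessian, it has dimension at most $d-1$ for almost every step-size, without the definability used in \cite{BLP}. The initialization may follow any distribution that vanishes on Lipschitz hypersurfaces.
\item \textit{The space.} With a locally Lipschitz Hessian and a Gaussian initialization, avoidance for all but countably many step-sizes holds in any separable Hilbert space. Here we require a spectral gap at the saddle or a trajectory of finite length. The degenerate set of \cite{SM} may be the whole space.
\end{itemize}
In addition, Theorem~\ref{sharp} shows that the gap condition is exact for $C^2$ objectives. In particular, the classical result for $\alpha<1/L$ is false in Hilbert space.

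\section{Overview and Examples}

Let $X$ be a real separable Hilbert space, of finite or infinite dimension, let $\Omega\subset X$ be open, and let $f\in C^2(\Omega)$ in the Fr\'echet sense. Gradient descent is the iteration $x^{n+1}=g_\alpha(x^n)$. We use both of the maps
$$g_\alpha(x):=x-\alpha\,\nabla f(x),\qquad G(x,\alpha):=(g_\alpha(x),\alpha),$$
defined for $x\in\Omega$ and $\alpha>0$. Only trajectories that remain in $\Omega$ are considered, so $\Omega$ need not be convex or invariant. For $S\subset X\times\R$, write $S_\alpha:=\{x \mid (x,\alpha)\in S\}$.

\begin{definition}
We use the following terms.
\begin{itemize}
\item A point $x^*\in\Omega$ is a \textit{strict saddle} if $\nabla f(x^*)=0$ and the spectrum $\sigma(\nabla^2f(x^*))$ contains a negative number.
\item A strict saddle is \textit{split} at the step-size $\alpha$ if there is a $\rho$ with
$$1<\rho<\|I-\alpha\nabla^2f(x^*)\|,\qquad \rho,-\rho\notin\sigma(I-\alpha\nabla^2f(x^*)).$$
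\item The \textit{length} of a trajectory is $\sum_n\|x^{n+1}-x^n\|$.
\item A \textit{Lipschitz hypersurface} in a Hilbert space is a set $\{y+\psi(y)e \mid y\in e^\perp\}$, where $\|e\|=1$ and $\psi:e^\perp\to\R$ is Lipschitz. A set is \textit{thin} if countably many Lipschitz hypersurfaces cover it.
\end{itemize}
\end{definition}

Thin sets are meagre and are null for every non-degenerate Gaussian measure \cite[Chapter 6]{BL}. In $\R^d$ they have Hausdorff dimension at most $d-1$.

Let $K$ be the spectrum of the Hessian at a strict saddle. If $K$ is countable, then the saddle is split at every step-size. In particular, \textit{splitting is no restriction in $\R^d$}. If $\alpha\max K\leq2$, which includes the range $\alpha L<2$, then $\sigma(I-\alpha\nabla^2f(x^*))\subset[-1,\infty)$ and splitting is equivalent to
\begin{equation}\label{gap}
[\min K,0]\not\subset K.
\end{equation}
Condition \eqref{gap} holds, for instance, if the Hessian has closed range or is a compact perturbation of a positive semi-definite operator.

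We study the three sets
\begin{align*}
W&:=\{(x^0,\alpha)\mid x^n\text{ converges to a strict saddle that is split at }\alpha\},\\
W'&:=\{(x^0,\alpha)\mid x^n\text{ converges to a strict saddle with finite length}\},\\
\Sigma&:=\{(x,\alpha)\mid \alpha^{-1}\text{ is an eigenvalue of }\nabla^2f(x)\}.
\end{align*}
In $\R^d$, the slice $W_\alpha$ is the entire attracting set of the strict saddles. The first example shows that countably many step-sizes may have to be excluded. It repeats, on infinitely many shells, the one-step collapse used in \cite{SM,MB1}.

\begin{example}\label{ex:countable}
Let $E=\{\alpha_1,\alpha_2,\dots\}\subset(1/L,\infty)$, with repetitions allowed. Set $m_0=-L/2$ and $m_j=1/\alpha_j$. Let $m:\R\to\R$ equal $m_0$ on $(-\infty,0]$ and then take the values $m_1,m_2,\dots$ on successive intervals of unit length. Join consecutive values by rescaled copies of a smooth monotone step that is analytic in the interior of the transition. Since $|m_j|<L$, the transitions can be made long enough that $|m|+|m'|\leq L$. On $\R^d$, define
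$$f(x):=\int_0^{\|x\|}r\,m(\log r)\,dr,\qquad\text{so that}\quad\nabla f(x)=m(\log\|x\|)\,x.$$
This function is smooth. Each eigenvalue of its Hessian equals $m$ or $m+m'$ at $\log\|x\|$, so its gradient is $L$-Lipschitz. The origin is a strict saddle, and $g_{\alpha_j}$ maps an open shell to it.

On a transition between distinct values, $m$ and $m+m'$ are analytic and non-constant. Hence, for $\alpha\notin E$, the set $\Sigma_\alpha$ is a countable union of spheres, and $W_\alpha$ is null by Theorem~\ref{main}(1). Thus avoidance fails exactly for $\alpha\in E$. If $E\subset(1/L,2/L)$, adding $Ly^2/4$ in a new variable $y$ gives the same conclusion with an indefinite Hessian at the origin.
\end{example}

\begin{example}\label{ex:hilbert}
On $X=L^2(0,1)$, let $(Ax)(t)=t\,x(t)$ and
$$f(x)=\tfrac12\langle Ax,x\rangle+h(x),$$
where $\nabla^2h$ is locally Lipschitz and takes compact values of norm at most $1/2$. One may take $L=3/2$. For instance, if $h(x)=\frac12\cos\langle x,e\rangle$ with a unit vector $e$ supported in $(0,1/4)$, then the origin is a strict saddle.

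By Weyl's theorem, $\sigma(\nabla^2f(x))$ is the union of $[0,1]$ and a countable set. So for every $\alpha\in[1,2/L)$, the derivative $Dg_\alpha(x)$ is non-invertible at every point. Nevertheless, all strict saddles are split for $\alpha\leq2$, and Corollary~\ref{cor:random} applies.
\end{example}

There is a second obstacle in infinite dimensions. The arguments of \cite{SM,MB1} use the fact that preimages of null sets are null. For a fixed non-degenerate centered Gaussian measure, this fails even for the map $x\mapsto x/2$ \cite{bogachev}. We therefore pull back thin sets under $G$, and introduce a measure only at the end.

\section{Conditions for a Thin Attracting Set}

By a \textit{cone} we mean a non-empty open set $C$ with $0\notin C$ and $tC=C$ for all real $t\neq0$. A set $S$ \textit{avoids} $C$ if $p-q\notin C$ for all $p,q\in S$. The first lemma collects standard facts; compare \cite{bernard} for Lipschitz graphs and \cite{henry,smania} for the role of dense range.

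\begin{lemma}\label{lem:thin}
Let $Y$ be a separable Hilbert space.
\begin{itemize}
\item[(1)] A subset of $Y$ lies in a Lipschitz hypersurface if and only if it avoids some cone.
\item[(2)] If $F$ is a $C^1$ map from an open subset of $Y$ to $Y$ and $S$ is thin, then the set $\{p\in F^{-1}(S)\mid DF(p)\text{ has dense range}\}$ is thin.
\end{itemize}
\end{lemma}

\begin{proof}
(1) A set is the graph of a $\kappa$-Lipschitz function on a subset of $e^\perp$ exactly when it avoids the cone $\{y+te \mid y\in e^\perp,\ |t|>\kappa\|y\|\}$. Every cone contains one of this form, and a real Lipschitz function on a subset of $e^\perp$ extends to all of $e^\perp$.

(2) We may assume that $S$ avoids a cone $C$. If $DF(p)$ has dense range, choose a vector $e$ and an open ball $B\subset C$ with $DF(p)e\in B$. By continuity, there are open balls $U\ni p$ and $V\ni e$ such that $DF(q)v\in B$ for all $q\in U$ and $v\in V$. If $q$ and $q+tv$ lie in $U$, with $v\in V$ and $t\neq0$, then
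$$F(q+tv)-F(q)=t\int_0^1DF(q+stv)\,v\,ds\in tB\subset C.$$
Thus $F^{-1}(S)\cap U$ avoids the cone $\bigcup_{t\neq0}tV$. By Lindel\"of's lemma, countably many such balls $U$ cover the points in question.
\end{proof}

A single slice $\Sigma_\alpha$ can have interior, as in Example~\ref{ex:countable}. The next lemma shows that $\Sigma$ itself is always small. It replaces the non-degeneracy assumption of \cite{SM}, and it allows eigenvalues that have infinite multiplicity or are embedded in continuous spectrum.

\begin{lemma}\label{lem:sigma}
If $\nabla^2f$ is locally Lipschitz, then $\Sigma$ is thin in $X\times\R$, and $G^{-1}(S)$ is thin for every thin set $S$.
\end{lemma}

\begin{proof}
Cover $\Omega$ by countably many balls $U_i$ on which $\nabla^2f$ is $M_i$-Lipschitz. Cover the unit sphere of $X$ by countably many subsets $V_j$ of diameter at most one, so that $\langle v,w\rangle\geq1/2$ for $v,w\in V_j$. Then $\Sigma$ is the countable union of the sets
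$$\Sigma^{ijk}:=\left\{(x,\alpha)\in U_i\times(0,k]\ \big|\ \nabla^2f(x)v=\alpha^{-1}v\text{ for some }v\in V_j\right\}.$$
Take $(x,\alpha),(y,\alpha')\in\Sigma^{ijk}$ with eigenvectors $v,w\in V_j$. Since the Hessian is self-adjoint,
$$\left(\frac1\alpha-\frac1{\alpha'}\right)\langle v,w\rangle=\left\langle\left(\nabla^2f(x)-\nabla^2f(y)\right)v,w\right\rangle.$$
Therefore $|\alpha-\alpha'|\leq2k^2M_i\|x-y\|$, and $\Sigma^{ijk}$ lies in a Lipschitz hypersurface.

If $(x,\alpha)\notin\Sigma$, then $I-\alpha\nabla^2f(x)$ is injective and self-adjoint, so it has dense range. The same is then true of
$$DG(x,\alpha)=\begin{bmatrix}I-\alpha\nabla^2f(x)&-\nabla f(x)\\0&1\end{bmatrix}.$$
By Lemma~\ref{lem:thin}, $G^{-1}(S)\setminus\Sigma$ is thin.
\end{proof}

We turn to the behavior near a strict saddle $x^*$. Fix $\alpha^*>0$ and set
$$p^*:=(x^*,\alpha^*),\qquad T:=DG(p^*)=\left(I-\alpha^*\nabla^2f(x^*)\right)\oplus1.$$
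The operator $T$ is self-adjoint and $\|T\|>1$. In the split case we use the cone argument that underlies the center-stable manifold theorem \cite{HPS}.

\begin{lemma}\label{lem:gap}
Suppose that $x^*$ is split at $\alpha^*$. Then there are an open ball $B$ around $p^*$ and a cone $C$ meeting $X\times\{0\}$ such that the set $\{p\mid G^n(p)\in B\text{ for all }n\geq0\}$ avoids $C$.
\end{lemma}

\begin{proof}
Let $P$ be the spectral projection of $T$ for $\{|t|>\rho\}$, and let $Q=I-P$. The range of $P$ is a non-zero subspace of $X\times\{0\}$. For some $\epsilon>0$ and all $U\in X\times\R$,
$$\|TPU\|\geq(\rho+3\epsilon)\|PU\|,\qquad\|TQU\|\leq(\rho-3\epsilon)\|QU\|.$$
Let $C=\{U\mid\|PU\|>\|QU\|\}$, and choose $B$ so that $\|DG-T\|\leq\epsilon/2$ on $B$. The difference $U_n$ of two orbits in $B$ satisfies
\begin{equation}\label{diff}
\|U_{n+1}-TU_n\|\leq\epsilon\|U_n\|.
\end{equation}
If $U_n\in C$, then $\|U_n\|\leq2\|PU_n\|$, so
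$$\|PU_{n+1}\|\geq(\rho+\epsilon)\|PU_n\|,\qquad\|QU_{n+1}\|\leq(\rho-\epsilon)\|PU_n\|,$$
and $U_{n+1}\in C$. Thus $U_0\in C$ would give $\|U_n\|\to\infty$, which is impossible since $B$ is bounded.
\end{proof}

Without a gap, we follow the growth rate of the difference of two orbits. Self-adjointness makes this rate nearly monotone. This is a discrete form of the logarithmic convexity method of Agmon and Nirenberg \cite{AN}.

\begin{lemma}\label{lem:length}
Suppose that $\nabla^2f$ is $M$-Lipschitz near the strict saddle $x^*$. Then there are an open ball $B$ around $p^*$, a number $\eta>0$, and a cone $C$ meeting $X\times\{0\}$ such that the set of points whose $G$-orbit stays in $B$ and has length at most $\eta$ avoids $C$.
\end{lemma}

\begin{proof}
Write $\|T\|=1+5\epsilon$, and set $\Lambda=\|T\|+\epsilon$ and
$$C=\left\{U\ \big|\ \|TU\|>(1+4\epsilon)\|U\|\right\}.$$
This cone meets $X\times\{0\}$. Consider two orbits $(x^n,\alpha)$ and $(y^n,\alpha')$ in $B$ of length at most $\eta$. Define $U_n=(x^n-y^n,\alpha-\alpha')$ and the self-adjoint operators
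$$T_n=\left(I-\alpha\int_0^1\nabla^2f\left(y^n+t(x^n-y^n)\right)dt\right)\oplus1.$$
Then $U_{n+1}=T_nU_n-((\alpha-\alpha')\nabla f(y^n),0)$, so
$$\|U_{n+1}-T_nU_n\|\leq\epsilon_n\|U_n\|,\qquad\epsilon_n:=\|y^{n+1}-y^n\|/\alpha'.$$
Choose $B$ so small that the Hessian is $M$-Lipschitz on its projection to $X$, and that $\|T_n-T\|\leq\epsilon$ and $\alpha,\alpha'\in[\alpha^*/2,2\alpha^*]$ for all such orbits. Then $\sum_n\|T_{n+1}-T_n\|\leq2\alpha^*M\eta$ and $\sum_n\epsilon_n\leq2\eta/\alpha^*$. We can therefore fix $\eta$, independently of the orbits, so that
\begin{equation}\label{variation}
\sum_{n=0}^\infty\left(\|T_{n+1}-T_n\|+2\Lambda\epsilon_n\right)\leq\epsilon.
\end{equation}

Suppose that $U_0\in C$, and let $r_n=\|T_nU_n\|/\|U_n\|$, so that $r_0>1+3\epsilon$. We prove by induction that $U_n\neq0$ and $r_n\geq1+2\epsilon$. If this holds up to $n$, then since $\epsilon_n\leq\epsilon$,
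\begin{equation}\label{growth}
\|U_{n+1}\|\geq(r_n-\epsilon_n)\|U_n\|\geq(1+\epsilon)\|U_n\|.
\end{equation}
Let $V=T_nU_n$. We have $\|V\|^2=\langle T_nV,U_n\rangle\leq\|T_nV\|\,\|U_n\|$, that is, $\|T_nV\|/\|V\|\geq r_n$. The unit vectors in the directions of $V$ and $U_{n+1}$ differ by at most $2\|U_{n+1}-V\|/\|V\|\leq2\epsilon_n$. Hence
$$r_{n+1}\geq r_n-2\Lambda\epsilon_n-\|T_{n+1}-T_n\|.$$
Summing these inequalities and using \eqref{variation} gives $r_{n+1}\geq r_0-\epsilon\geq1+2\epsilon$. Thus \eqref{growth} holds for all $n$, which contradicts the boundedness of $B$.
\end{proof}

\begin{theorem}\label{main}
Let $\Omega$ be an open subset of a separable Hilbert space $X$, and let $f\in C^2(\Omega)$.
\begin{itemize}
\item[(1)] If $X=\R^d$, then for all but countably many $\alpha>0$, the initial points from which gradient descent converges to a strict saddle form a Lebesgue null set. This holds for every $\alpha$ such that $\Sigma_\alpha$ is null.
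\item[(2)] If $\nabla^2f$ is locally Lipschitz, then $W\cup W'$ is contained in countably many Lipschitz hypersurfaces of $X\times\R$.
\item[(3)] Suppose that $\Sigma_\alpha$ is thin in $X$, as is the case if $\nabla f$ is $L$-Lipschitz and $\alpha L<1$. Then $W_\alpha$ is thin. If $\nabla^2f$ is locally Lipschitz, then $W'_\alpha$ is thin as well.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gap} at each pair $(x^*,\alpha^*)$ for which $x^*$ is a strict saddle split at $\alpha^*$. Countably many of the resulting balls $B_i$ cover all such pairs. Let $S^i$ be the set of points whose orbit stays in $B_i$. It avoids a cone $C_i$ meeting $X\times\{0\}$, so each slice $S^i_\alpha$ avoids the cone $\{u\mid(u,0)\in C_i\}$. Hence $S^i$ and all of its slices are thin.

The orbit of a point of $W$ converges to a point of some $B_i$, so it eventually stays in $B_i$. Therefore
\begin{equation}\label{cover}
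W\subset\bigcup_i\bigcup_{n=0}^\infty G^{-n}(S^i),\qquad W_\alpha\subset\bigcup_i\bigcup_{n=0}^\infty g_\alpha^{-n}(S^i_\alpha).
\end{equation}
If the Hessian is locally Lipschitz, the same inclusions hold for $W'$ with the sets from Lemma~\ref{lem:length}, because the tails of a trajectory of finite length are arbitrarily short.

Part (2) now follows from \eqref{cover} and Lemma~\ref{lem:sigma}. For (3), the derivative $Dg_\alpha$ has dense range outside $\Sigma_\alpha$. By Lemma~\ref{lem:thin}, preimages of thin sets under $g_\alpha$ are thin, and \eqref{cover} applies again.

For (1), the map $g_\alpha$ is a local diffeomorphism outside $\Sigma_\alpha$. If $\Sigma_\alpha$ is null, then preimages of null sets are null, and so is $W_\alpha$. This is the argument of \cite{SM,MB1}. The sets $\Sigma_\alpha$ are relatively closed in $\Omega$, and each point belongs to at most $d$ of them. For any ball $B\subset\R^d$ and any distinct $\alpha_1,\dots,\alpha_k$, their Lebesgue measures therefore satisfy
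$$\sum_{j=1}^k|\Sigma_{\alpha_j}\cap B|\leq d\,|B|.$$
So $|\Sigma_\alpha\cap B|>0$ for only countably many $\alpha$. Covering $\R^d$ by countably many balls completes the proof.
\end{proof}

Example~\ref{ex:countable} shows that part (1) is optimal. Slicing the hypersurfaces in part (2) gives the following consequences.

\begin{corollary}\label{cor:random}
Let $f\in C^2(\Omega)$ have a locally Lipschitz Hessian, and let $Z=W\cup W'$.
\begin{itemize}
\item[(1)] Let $\mu$ be absolutely continuous with respect to a non-degenerate Gaussian measure on $X$. Then $Z_\alpha$ is $\mu$-null for all but countably many $\alpha$.
\item[(2)] There is a thin set $N\subset X$ such that, for every $x^0\notin N$, we have $(x^0,\alpha)\notin Z$ for almost every $\alpha$. If a Borel probability measure $\mu$ vanishes on Lipschitz hypersurfaces, then $Z_\alpha$ is $\mu$-null for almost every $\alpha$.
\item[(3)] Let $X=\R^d$ and $0<s\leq1$. For $\mathcal H^s$-almost every $\alpha$, the set $Z_\alpha$ has $\sigma$-finite Hausdorff measure $\mathcal H^{d-s}$. In particular, its dimension is at most $d-1$ for almost every $\alpha$.
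\item[(4)] If $X=\R^d$ and $f\in C^{d+2}(\Omega)$, then $Z_\alpha$ is thin for almost every $\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{main}(2), it suffices to prove (1)--(3) with $Z$ replaced by one Lipschitz hypersurface $S$. This set is closed and avoids a cone $C$. The set $V=\{h\in X\mid(h,1)\in C\}$ is open and non-empty.

(1) By the Cameron--Martin theorem \cite{bogachev}, the null sets of the Gaussian measure are preserved by translations along a dense linear subspace. Choose $h\in V$ in that subspace. The closed sets $S_\alpha-\alpha h$ are pairwise disjoint, since otherwise two points of $S$ would differ by a non-zero multiple of $(h,1)$. All but countably many of them are thus null for the Gaussian measure, and so are the corresponding sets $S_\alpha$.

(2) Choose an open ball $V'\subset V$ on which $\|h\|\geq\kappa>0$. Let $S^x=\{\alpha\mid(x,\alpha)\in S\}$. For each bounded interval $J$ with rational endpoints, define
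$$N_J=\left\{x\ \big|\ |S^x\cap J|>\tfrac34|J|\right\}.$$
By the Lebesgue density theorem, these sets cover all $x$ with $|S^x|>0$.

Suppose that $x$ and $x+th$ lie in $N_J$, with $h\in V'$ and $0<|t|<|J|/2$. The sets $(S^x\cap J)+t$ and $S^{x+th}\cap J$ have total measure greater than $\frac32|J|$ and lie in an interval of length less than $\frac32|J|$, so they intersect. Then two points of $S$ differ by $t(h,1)$, a contradiction. Hence every subset of $N_J$ of diameter less than $\kappa|J|/2$ avoids the cone $\bigcup_{t\neq0}tV'$. By separability $N_J$ is thin, and we take $N=\bigcup_JN_J$. The second claim follows from Fubini's theorem applied to $S$.

(3) Eilenberg's inequality \cite[2.10.25]{federer} gives, for $E\subset\R^{d+1}$,
$$\int^*\mathcal H^{d-s}(E_\alpha)\,d\mathcal H^s(\alpha)\leq c_{d,s}\,\mathcal H^d(E).$$
Apply it to countably many bounded pieces covering $S$, each of which has finite $\mathcal H^d$ measure.

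(4) The function $p(x,\alpha)=\det(I-\alpha\nabla^2f(x))$ is a polynomial in $\alpha$ with $C^d$ coefficients and $p(x,0)=1$. A root of multiplicity $m$ is a simple root of $\partial_\alpha^{m-1}p$. By the implicit function theorem, $\Sigma$ is covered by countably many graphs $\alpha=a_j(x)$ of $C^d$ functions on open subsets of $\R^d$. By Sard's theorem, almost every $\alpha$ is a regular value of all the $a_j$. For such $\alpha$ the set $\Sigma_\alpha$ is thin, and Theorem~\ref{main}(3) applies.
\end{proof}

The dimension $d-1$ is attained by $f(x)=\frac12(x_1^2+\dots+x_{d-1}^2-x_d^2)$ for every $\alpha\in(0,2)$.

\subsection{Sharpness: Hessian Regularity and the Spectral Gap}

Theorem~\ref{main}(2) fails for H\"older continuous Hessians, already in one variable.

\begin{example}\label{ex:holder}
Fix $\beta\in(0,1)$. Let $(u_n)_{n\geq1}$ be a dense sequence in the unit circle such that both coordinates of $u_n$ have absolute value at least $1/(n+1)$. Let $\delta_n=10^{-n^2}$, so that $\sum_{k>n}\delta_k\leq\delta_n/(2n+2)$. For $\omega\in\{0,1\}^{\mathbb N}$, consider the polygonal path in the $(x,\tau)$-plane that starts at $(2,1)$ and has increments $\omega_n\delta_nu_n$. Denote its endpoint by $(x_\omega,\tau_\omega)$, and integrate along it to define
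$$a_\omega=1+\int\tau\,dx,\qquad b_\omega=1+\int x\,d\tau.$$
Then $a_\omega+b_\omega=x_\omega\tau_\omega$.

Suppose that $\omega$ and $\omega'$ first differ at the index $n$. Both $|x_{\omega'}-x_\omega|$ and $|\tau_{\omega'}-\tau_\omega|$ are at least $\delta_n/(2n+2)$, and the two endpoints are joined along the paths by a curve of length at most $2\delta_n$. Hence
\begin{align*}
|\tau_{\omega'}-\tau_\omega|&\leq2\delta_n\leq c_\beta|x_{\omega'}-x_\omega|^\beta,\\
|a_{\omega'}-a_\omega-\tau_\omega(x_{\omega'}-x_\omega)|&\leq4\delta_n^2\leq c_\beta|x_{\omega'}-x_\omega|^{1+\beta}.
\end{align*}
These are the hypotheses of Whitney's extension theorem \cite[Chapter VI]{stein}, which gives $a\in C^{1,\beta}(\R)$ with $a(x_\omega)=a_\omega$ and $a'(x_\omega)=\tau_\omega$. In the same way, there is $b\in C^{1,\beta}(\R)$ with $b(\tau_\omega)=b_\omega$ and $b'(\tau_\omega)=x_\omega$.

The function $h(\tau)=b(\tau)/\tau$ satisfies $h(1)=h'(1)=1$, so it has a local $C^{1,\beta}$ inverse. Choose $f\in C^{2,\beta}(\R)$ with
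$$f'(x)=\begin{cases}-x&\text{near }0,\\x\,h^{-1}(x)&\text{near }1,\\a(x)&\text{near }2.\end{cases}$$
If $\omega$ begins with a fixed, sufficiently large number of zeros, then gradient descent with $\alpha=1/\tau_\omega$ maps $x_\omega\mapsto h(\tau_\omega)\mapsto0$, and $0$ is a strict saddle.

Let $F$ be the compact set of these points $(x_\omega,\tau_\omega)$. If $W$ were thin, then $F$ would be thin by Lemma~\ref{lem:thin}(2). By Baire's theorem, a non-empty relatively open subset of $F$ would then avoid a cone. But such a subset contains pairs of points differing by $\delta_nu_n$ for all large $n$. Thus $W$ is not thin.
\end{example}

Next we show that \eqref{gap} is the exact spectral condition for $C^2$ objectives. General nonlinear maps can stabilize a linearly unstable fixed point when there is no gap \cite{GTZ,RS}. Here the map must be a gradient step, so all of its derivatives are self-adjoint. The construction combines three known devices: averaging expansion rates by exchanging directions \cite{BDP}, writing an exchange as a product of positive definite matrices \cite{ballantine}, and prescribing derivatives along an orbit \cite{franks}.

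\begin{theorem}\label{sharp}
Let $K\subset\R$ be compact with $\min K<0$ and $[\min K,0]\subset K$. Let $\epsilon>0$, and let $\alpha>0$ satisfy $\alpha\max K\leq2$. Then there are a separable Hilbert space $X$ and $f\in C^2(X)$ with
$$\nabla f(0)=0,\qquad\sigma(\nabla^2f(0))=K,\qquad\sup_{x\in X}\|\nabla^2f(x)-\nabla^2f(0)\|\leq\epsilon,$$
such that gradient descent with step-size $\alpha$ converges to the strict saddle $0$, with finite length, from every point of an open ball.
\end{theorem}

\begin{proof}
Let $\lambda=-\min K$, $X=\ell^2\oplus L^2(0,1)$, and $A=A_+\oplus A_-$. Here $A_-$ is multiplication by $-\lambda t$, and $A_+$ is diagonal, with first entry $0$ and with entries forming a dense subset of $K\cap[0,\infty)$. Then $\sigma(A)=K$, and $Ae=0$ for the first basis vector $e$. Write $T=I-\alpha A=T_+\oplus T_-$. We have $\|T_+\|\leq1$, and $T_-$ is multiplication by $\theta(t)=1+\alpha\lambda t$.

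First, we show that for each $\eta\in(0,1/2)$, some finite product of self-adjoint operators within $5\eta$ of $T_-$ has norm at most $1/2$. Divide $(0,1)$ into consecutive intervals $J_1,\dots,J_m$, with $m\geq2$, on each of which $\theta$ varies by at most $\eta$. Set
$$\theta_i=\theta(\inf J_i)-2\eta>0,\qquad D=\operatorname{diag}(\theta_1,\dots,\theta_m).$$
Subdividing $J_1$ adds entries that are at most $1-\eta$, so we may assume that $\det D<1$. Identify each $L^2(J_i)$ isometrically with $\ell^2$. Then $m\times m$ matrices act on $L^2(0,1)$, with the same norms, products, and adjoints. We have $\|D-T_-\|\leq3\eta$ and $0\leq\theta_{i+1}-\theta_i\leq\eta$.

Let $\mathcal P$ be the set of finite products of symmetric matrices within $2\eta$ of $D$. Given a positive definite $2\times2$ matrix $R$, replace the block of $D$ in positions $i,i+1$ by $\theta_iR^{1/k}$. For large $k$ the result is within $2\eta$ of $D$. Its $k$-th power has the block $\theta_i^kR$ and is diagonal elsewhere. Apply this to the three positive definite factors in
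$$\begin{bmatrix}2&-1\\-1&1\end{bmatrix}\begin{bmatrix}11&6\\6&4\end{bmatrix}\begin{bmatrix}1&-2\\-2&5\end{bmatrix}=\begin{bmatrix}0&8\\-1&0\end{bmatrix}.$$
It follows that $\mathcal P$ contains an invertible weighted permutation matrix whose permutation exchanges $i$ and $i+1$. The product of these over $i=1,\dots,m-1$ is a weighted permutation matrix $M\in\mathcal P$ whose permutation is an $m$-cycle. The same is true of $MD^k$, so
$$(MD^k)^m=\pm\det(M)\,(\det D)^k\,I.$$
For large $k$, this element of $\mathcal P$ has norm at most $1/2$.

Next, we join these products into one sequence. Fix $\delta\in(0,1)$ and let $\Lambda=\|T_-\|+\delta$. For each $k\geq1$, take a list of $N_k$ self-adjoint operators within $\delta/k$ of $T_-$ whose composition has norm at most $1/2$. Repeat the $k$-th list $j_k\geq1$ times, where $2^{-j_k}\Lambda^{N_{k+1}}\leq1$, and then pass to the next list. Every partial composition of the resulting sequence has norm at most $c_0:=\Lambda^{N_1}$. Taking direct sums with $T_+$ gives self-adjoint operators $T_n$ on $X$ with
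\begin{equation}\label{products}
T_n\to T,\qquad\|T_n-T\|\leq\delta,\qquad\|T_{n-1}\cdots T_0\|\leq c_0.
\end{equation}

Finally, we construct $f$. For an integer $n_0\geq1$, define
$$r_n=(n+n_0)^{-2},\qquad s_n=\sum_{k\geq n}r_k,\qquad E_n=\frac1\alpha\left(T-\frac{r_{n+1}}{r_n}T_n\right).$$
Then $E_n\to0$, and $\sup_n\|E_n\|$ is as small as we wish if $\delta$ is small and $n_0$ is large. The intervals $I_n=[s_n-r_n/3,s_n+r_n/3]$ lie in $(0,\infty)$, and the gap between $I_{n+1}$ and $I_n$ has length at least $r_n/3$.

Define $\phi:\R\to\R$ by $\phi=0$ on $(-\infty,0]$, $\phi'=r_n/\alpha$ on $I_n$, and $\phi'=r_0/\alpha$ to the right of $I_0$. On each gap, interpolate $\phi'$ by a rescaled copy of a fixed smooth monotone step. On the $n$-th gap,
$$|\phi''|\leq c\,\frac{r_n-r_{n+1}}{\alpha r_n}\leq\frac{2c}{\alpha(n+n_0)},$$
where $c$ is an absolute constant. Hence $\phi\in C^2(\R)$ and $\phi'(0)=\phi''(0)=0$.

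Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/9,\infty)$. Set
\begin{align*}
b_n(x)&=\tfrac12\,\chi\left(\|x-s_ne\|^2/r_n^2\right)\langle E_n(x-s_ne),x-s_ne\rangle,\\
f(x)&=\tfrac12\langle Ax,x\rangle+\phi(\langle x,e\rangle)+\sum_{n=0}^\infty b_n(x).
\end{align*}
The functions $b_n$ have disjoint supports, and each vanishes near $0$. By scaling, their $C^2$ norms are at most a fixed multiple of $\|E_n\|$, so the series converges uniformly with two derivatives. Thus $f\in C^2(X)$, $\nabla f(0)=0$, and $\nabla^2f(0)=A$. For small $\delta$ and large $n_0$ we also have $\|\nabla^2f-A\|\leq\epsilon$ everywhere.

If $\|u\|<r_n/4$, then $\nabla f(s_ne+u)=Au+(r_n/\alpha)e+E_nu$, and therefore
$$g_\alpha(s_ne+u)=s_{n+1}e+\frac{r_{n+1}}{r_n}T_nu.$$
Let $x^0=s_0e+u$ with $\|u\|<r_0/(4c_0)$. By induction and \eqref{products},
$$x^n=s_ne+\frac{r_n}{r_0}T_{n-1}\cdots T_0u,\qquad\|x^n-s_ne\|<r_n/4.$$
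Hence $x^n\to0$ and $\sum_n\|x^{n+1}-x^n\|\leq\frac32\sum_nr_n<\infty$.
\end{proof}

Together with Theorem~\ref{main}(3), this gives a dichotomy. Let $\alpha L<1$, and let $K\subset(-L,L)$ be compact with $\min K<0$. Saddles with Hessian spectrum $K$ attract only a thin set, for all $C^2$ objectives with $L$-Lipschitz gradient on all separable Hilbert spaces, if and only if \eqref{gap} holds. The construction also shows that the conclusion on $W'_\alpha$ in Theorem~\ref{main}(3) fails if the Hessian is merely continuous.

\subsection{Step-size Schedules}

Consider the method
$$x^{n+1}=x^n-\alpha\,c_n\nabla f(x^n),$$
where the schedule $c_n>0$ is fixed and $c_n\to1$. This includes finite staircases and schedules that decay to a positive limit. Let $\widetilde W$ be the set of pairs $(x^0,\alpha)$ for which it converges to a strict saddle that is split at $\alpha$.

\begin{corollary}
Let $f\in C^2(\Omega)$. If $X=\R^d$, then $\widetilde W_\alpha$ is Lebesgue null for all but countably many $\alpha$. If $X$ is any separable Hilbert space and $\nabla^2f$ is locally Lipschitz, then $\widetilde W$ is thin, and Corollary~\ref{cor:random}(1)--(3) holds with $Z=\widetilde W$.
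\end{corollary}

\begin{proof}
The $n$-th step is $G_n=\mathrm{Id}+c_n(G-\mathrm{Id})$, which is the map $G$ for the objective $c_nf$. On the ball $B$ from Lemma~\ref{lem:gap}, we have $\|DG_n-T\|\leq\epsilon$ for all large $n$, so \eqref{diff} still holds. Hence, for large $k$, the set $S^k$ of points whose orbit under $G_k,G_{k+1},\dots$ stays in $B$ avoids the cone of that lemma. As in \eqref{cover}, $\widetilde W$ is covered by countably many sets of the form
$$(G_{k-1}\circ\dots\circ G_0)^{-1}(S^k).$$
If the Hessian is locally Lipschitz, these sets are thin by Lemma~\ref{lem:sigma}. This is all that the proof of Corollary~\ref{cor:random}(1)--(3) uses. In $\R^d$, their slices at $\alpha$ are null whenever every $\Sigma_{\alpha c_n}$ is null, which excludes only countably many $\alpha$.
\end{proof}

\section{Discussion}

At a single large step-size, gradient descent can collapse an open set onto a saddle. When the step-size is included as a variable, self-adjointness confines the degenerate points of a locally Lipschitz Hessian to a set of codimension one. This gives avoidance outside a countable set of step-sizes, bounds the dimension of the attracting set, and carries over to Hilbert space.

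\medskip
\textbf{Extensions and Applications}: The local lemmas use only that $\|I-\alpha\nabla^2f(x^*)\|>1$. They therefore also apply to critical points with curvature greater than $2/\alpha$, which are studied in \cite{BLP}. If $\alpha L<2$ and $f$ satisfies the \L{}ojasiewicz gradient inequality at the limit, then the argument of \cite{absil} shows that a convergent trajectory has finite length. For such objectives with a locally Lipschitz Hessian, our results cover all strict saddles, with or without a gap.

\medskip
\textbf{Limitations}: We consider convergent trajectories only, and we give no bound on the time needed to leave a saddle. In infinite dimensions, the countable set in Corollary~\ref{cor:random}(1) may depend on the Gaussian measure. Example~\ref{ex:holder} concerns thinness, and does not decide whether the conclusions of Corollary~\ref{cor:random}(1)--(3) hold for all $C^2$ objectives. Theorem~\ref{sharp} concerns a $C^2$ objective and one prescribed step-size. For Lipschitz Hessians in infinite dimensions, we do not settle the case of trajectories of infinite length that converge to a saddle without a gap.

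\end{document}
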